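# Multi-task Learning Moves the Phase Transition of Ancestral State Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the joint reconstruction of the ancestral states of $m$ two-state traits on a large complete binary tree whose edge lengths are i.i.d., unobserved, and shared by the traits. Let $\theta$ be the correlation across an edge. A trait analyzed alone can be reconstructed better than chance if and only if $2(\mathbb E\theta)^2>1$. With known edge lengths, the condition is $\eta:=2\mathbb E\theta^2-1>0$. We prove that multi-task learning closes the whole gap between these thresholds, using a number of traits that does not depend on the number of species. We also find the order of this number. When edge lengths are bounded away from zero and infinity, a linear-time estimator succeeds with $C\eta^{-3}$ traits. When their density is bounded below on some interval, no method succeeds with $c\eta^{-3}$ traits.

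*Keywords:* ancestral state reconstruction, multi-task learning, two-state model, relaxed clock, Kesten–Stigum bound

## 1. Introduction

Ancestral state reconstruction asks what the traits of living species reveal about their common ancestor. Data sets usually record many traits, so one would like to know how much is gained by analyzing them together. Ho et al. (2019) raised this multi-task question for the Brownian motion model and showed that a suitably tuned penalty lowers the mean squared error of maximum likelihood. They named the two-state model as a further target and noted that their argument depends on Gaussianity.

For discrete traits the stakes are higher, because reconstruction has a phase transition. Above a critical substitution rate, the leaves of a deep tree carry no information about the root (Kesten & Stigum, 1966; Bleher et al., 1995). The transition is well understood when the edge lengths are known (Evans et al., 2000; Pemantle & Peres, 2010; Efthymiou & Zampetakis, 2023). In practice, rates vary among lineages in an unobserved way (Drummond et al., 2006), and one set of edge lengths is fitted to all the traits (Lewis, 2001). Each trait then carries information about which lineages are reliable witnesses for the others.

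Existing theory does not measure this effect on large bifurcating trees. Ho & Susko (2022) studied unknown edge lengths with few traits and many species on star trees, and asked for results on other trees. Parsimony needs no edge lengths and succeeds when $\mathbb E\theta>3/4$ (Roch & Wang, 2017), which is inside the single-trait region. Clancy et al. (2025) showed that likelihood tolerates errors in externally supplied lengths when all edges are short. Algorithms that alternate between estimating edges and ancestors (Mossel, 2004; Daskalakis et al., 2011; Mossel et al., 2013) assume that every edge is shorter than the critical length, and use a number of traits that grows with the tree.

This paper makes two contributions for the two-state model with i.i.d. edge lengths. First, we give a linear-time multi-task estimator that succeeds whenever reconstruction with known edge lengths does. For bounded edge lengths at distance $\eta$ from that threshold, it needs $O(\eta^{-3})$ traits, however large the tree. Second, we prove a matching lower bound for all estimators. Joint analysis can therefore recover ancestral information that is completely lost to trait-by-trait analysis, and the number of traits required has critical exponent $3$.

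## 2. Ancestral State Reconstruction under the Two-state Model

Consider the complete binary tree with root $\rho$, height $h$ and $n=2^h$ leaves. The edge above a vertex $v$ has length $t_v$ and correlation $\theta_v=e^{-2t_v}$. The variables $\boldsymbol\theta=(\theta_v)$ are i.i.d. with a law $\nu$ on $(0,1)$, and $\theta$ denotes a generic one. Let $\Theta_{uv}$ be the product of the correlations on the path from $u$ to $v$, and let $\Theta_v=\Theta_{\rho v}$.

Each vertex carries a vector of $m$ trait values $\sigma_v=(\sigma_v^1,\dots,\sigma_v^m)\in\{-1,1\}^m$. The ancestral vector $\sigma_\rho$ is uniform and independent of $\boldsymbol\theta$. If $p$ is the parent of $v$, then $\sigma_v^j=\sigma_p^j\xi_v^j$. Given $\boldsymbol\theta$ and $\sigma_\rho$, the signs $\xi_v^j$ are independent with mean $\theta_v$. We observe the topology and the trait values $D$ at the leaves, but not $\boldsymbol\theta$. We write $D_v$ for the data below $v$. A superscript $j$ selects trait $j$, and the superscript $-1$ selects all traits but the first.

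The smallest mean squared error (MSE) for estimating $\sigma_\rho^1$ is $1-x_h$ without the edge lengths and $1-z_h$ with them, where

$$x_h=\mathbb E\big(\mathbb E[\sigma_\rho^1\mid D]\big)^2,\qquad z_h=\mathbb E\big(\mathbb E[\sigma_\rho^1\mid D,\boldsymbol\theta]\big)^2 .$$

We have $x_h\le z_h$, and both are nonincreasing in $h$ by the Markov property. Reconstruction is *possible with $m$ traits* if $\lim_h x_h>0$. Let $m^*(\nu)\le\infty$ be the least such $m$.

For a single trait, the signs $\xi_v^1$ are marginally i.i.d. with mean $\mathbb E\theta$. The classical threshold (Bleher et al., 1995; Evans et al., 2000) thus reads

$$m^*(\nu)=1\iff 2(\mathbb E\theta)^2>1. \tag{2.1}$$

Given $\boldsymbol\theta$ the traits are independent, so $z_h$ does not depend on $m$. To bound it, we recall a known subadditivity property, which goes back to Evans et al. (2000). Call an observation of a uniform sign *symmetric* if the resulting posterior mean $X$ has a symmetric law, and call $\mathbb EX^2$ its *strength*.

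**Lemma 2.1.** *Consider one trait with fixed edge lengths. Suppose that we have conditionally independent symmetric observations of the states at vertices $u_1,\dots,u_r$, with strengths $\omega_1,\dots,\omega_r$. Together they have strength at most $\sum_i\Theta_{vu_i}^2\omega_i$ for the state at any vertex $v$.*

*Proof.* Crossing an edge multiplies a posterior mean by the correlation of that edge. Two observations of the same vertex, with posterior means $X$ and $X'$, merge into $X''=(X+X')/(1+XX')$. The pair $(X,X')$ has density $1+XX'$ with respect to the product of its marginals. Writing $\mathbb E_0$ for expectation under this product and using symmetry,

$$1-\mathbb E X''^2=\mathbb E_0\frac{(1-X^2)(1-X'^2)}{1-X^2X'^2}\ge(1-\mathbb EX^2)(1-\mathbb EX'^2). \tag{2.2}$$

In particular, strengths are subadditive. Now root the tree at $v$ and use induction. ∎

Set $\eta=2\mathbb E\theta^2-1$. By (2.2), $z_{h+1}\le(1+\eta)z_h-(1+\eta)^2z_h^2/4$. Hence

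$$\lim_h z_h=0\ \text{ if }\eta\le0,\qquad \lim_h z_h<4\eta\ \text{ if }\eta>0. \tag{2.3}$$

The region in question is therefore $2(\mathbb E\theta)^2\le1<2\mathbb E\theta^2$.

## 3. Multi-task Ancestral State Reconstruction

For $S,S'\in\mathbb R^m$, let $\langle S,S'\rangle=m^{-1}\sum_jS^jS'^j$ and $\|S\|^2=\langle S,S\rangle$. Our estimator assigns to each non-root vertex $v$ a vector $S_v$ with $\|S_v\|\le1$, which estimates $\sigma_v$ up to sign and scale. Denote the children of $v$ by $v1$ and $v2$. Give each leaf $v$ two dummy children, with $S_{v1}=\sigma_v$ and $S_{v2}=0$.

Fix a threshold $\lambda>0$. Working upward, process each pair of siblings $v,v'$ as follows.

1. Form the $2\times2$ matrix $G=(\langle S_{vi},S_{v'l}\rangle)_{i,l}$.
2. If $\|G\|_{\rm op}\ge\lambda$, let $w_v,w_{v'}$ be a leading pair of left and right unit singular vectors, selected by a fixed rule. Otherwise, let them be independent uniform unit vectors in $\mathbb R^2$.
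3. With $r_v=\langle S_{v1},S_{v2}\rangle$, set
$$S_v=\frac{w_{v,1}S_{v1}+w_{v,2}S_{v2}}{\sqrt{1+|r_v|}}, \tag{3.1}$$
and define $S_{v'}$ in the same way.

Singular vectors have no preferred sign, so we also compute an orientation $o_v\in\{-1,1\}$. Label the edge from $v$ to $vi$ with $\operatorname{sign}(w_{v,i})$, where $\operatorname{sign}(0)=1$. Let $s_{vu}$ be the product of the labels between $v$ and a descendant $u$.

- If $v$ has height at most $2$, set $o_v=s_{vu}$, where $u$ is the first dummy child of its leftmost leaf.
- Otherwise, fix three descendants $u$ at distance $3$ with distinct parents, and let $o_v$ be the majority of the three values $s_{vu}o_u$.

The output is $\hat\sigma=o_vS_v$, where $v$ is the first child of the root. The computation takes $O(nm)$ time and uses no knowledge of $\nu$ beyond the choice of $\lambda$.

Working upward through reconstructed sequences follows Mossel (2004) and Mossel et al. (2013). Singular values of cross-covariance matrices are a familiar tool for latent trees (Anandkumar et al., 2011). The new difficulty is that $m$ is fixed. Local estimates then fail at a positive fraction of the vertices, and the recursion has to recover from these failures.

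### 3.1. A Sufficient Number of Traits

The following theorem is proved in Appendix A.

**Theorem 3.1.** *For every $b\in(0,1)$ there is $c_0=c_0(b)>0$, and for every $a\in(0,1)$ there are $K=K(a,b)$ and $C=C(a,b)$, with the following property. Suppose that*

$$\eta>0,\qquad \mathbb E\theta^4\le b^2\,\mathbb E\theta^2,\qquad \mathbb P(\theta<a)\le c_0\eta,\qquad m\ge C\eta^{-3}.$$

*Then the estimator with $\lambda=K/\sqrt m$ satisfies, for every trait $j$,*

$$\mathbb E(\hat\sigma^j)^2\le1\qquad\text{and}\qquad\liminf_{h\to\infty}\mathbb E[\hat\sigma^j\sigma_\rho^j]\ge c_0\sqrt\eta .$$

*In particular, $x_h\ge c_0^2\eta$ for every $h$.*

A fixed multiple of $\hat\sigma^j$ thus has limiting MSE at most $1-c_0^2\eta$. By (2.3), even an estimator that knows all the edge lengths has limiting MSE at least $1-4\eta$. The gain over guessing therefore has the best possible order.

The joint process on $\{-1,1\}^m$ is a Markov chain with second eigenvalue $\mathbb E\theta$. Theorem 3.1 is therefore an instance of reconstruction beyond the Kesten–Stigum bound, a phenomenon discovered by Mossel (2001). His result for the Potts model with many states corresponds to the degenerate case $\theta\in\{0,1\}$, in which an edge either copies the whole vector or resamples it. Here every edge is noisy.

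### 3.2. A Necessary Number of Traits

The next theorem, proved in Appendix B, shows that no method can improve the exponent.

**Theorem 3.2.** *Fix $b\in(0,1)$, $f_0>0$ and a compact interval $J\subset(0,1)$ of positive length. There is $c>0$ with the following property. Suppose that $\eta>0$, that $\mathbb E\theta^4\le b^2\mathbb E\theta^2$, and that $\nu$ dominates $f_0$ times Lebesgue measure on $J$. If $m\le c\eta^{-3}$, then*

$$\lim_{h\to\infty}\mathbb E\big(\mathbb E[\sigma_\rho^1\mid D,\sigma_\rho^{-1}]\big)^2=0 .$$

*Consequently $x_h\to0$, and the mutual information between $\sigma_\rho$ and $D$ tends to zero.*

Reconstruction thus fails even when the ancestral states of all the other traits are given.

The exponent has a simple heuristic explanation. Near the threshold, reconstructions of neighboring ancestors have correlation of order $\eta$. With $m$ traits, an internal edge is then estimated with variance about $1/(m\eta^2)$. Each generation loses this fraction of the signal and gains a fraction $\eta$ by branching. The two balance when $m\eta^3$ is of order one.

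**Corollary 3.1.** *For every law $\nu$ on $(0,1)$,*

$$m^*(\nu)<\infty\iff 2\mathbb E\theta^2>1 .$$

*If $\eta>0$, and $\nu$ is supported in $[a,b]\subset(0,1)$ and has density at least $f_0$ on $J$, then*

$$c\,\eta^{-3}\le m^*(\nu)\le C\eta^{-3},$$

*with positive constants that depend only on $a,b,J,f_0$.*

To see this, note that $m^*=\infty$ for $\eta\le0$ by (2.3). For $\eta>0$, apply Theorem 3.1 with $b^2=\mathbb E\theta^4/\mathbb E\theta^2$ and $a$ small enough. This is allowed because $c_0$ does not depend on $a$. The second statement combines the two theorems.

## 4. Examples

### 4.1. Comparing Multi-task and Single-trait Reconstruction

Let the edge lengths be gamma distributed with mean $\tau$ and shape $\alpha$. By (2.1), one trait suffices exactly when $\tau<\tau_1=\alpha(2^{1/(2\alpha)}-1)/2$. By Corollary 3.1, finitely many traits suffice exactly when $\tau<\tau_\infty=\alpha(2^{1/\alpha}-1)/4$. Table 1 shows that the gain grows with the variability of the rates.

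| Shape $\alpha$ | 4 | 1 | 1/2 | 1/4 |
|---|---|---|---|---|
| Single trait, $\tau_1$ | 0.181 | 0.207 | 0.250 | 0.375 |
| Multi-task, $\tau_\infty$ | 0.189 | 0.250 | 0.375 | 0.938 |

Table 1: Critical mean edge lengths.

### 4.2. Effect of the Number of Traits

Let the edge lengths be uniform on $[\tau/2,3\tau/2]$, and let $\tau_\infty$ solve $\eta=0$. For $\tau$ just below $\tau_\infty$, the constants in Corollary 3.1 are uniform and $\eta$ is comparable to $\tau_\infty-\tau$. In this range, reconstruction with $m$ traits is possible when $\tau\le\tau_\infty-Cm^{-1/3}$ and impossible when $\tau\ge\tau_\infty-cm^{-1/3}$. Halving the distance to the ideal threshold takes a constant factor more traits, in line with the cubic law.

## 5. Discussion and Conclusion

The improvement found by Ho et al. (2019) is a form of Stein's paradox and is present when the tree is fully known. The improvement found here has a different source. With known edge lengths, our traits are independent and cannot help one another. With unknown edge lengths, they can make reconstruction possible where it was impossible, all the way to the threshold for known lengths.

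Our results assume a complete binary tree and i.i.d. edge lengths, and the errors are averaged over those lengths. We have not determined whether $\eta^3m^*$ converges as $\eta\to0$ along a family of laws. The lower bound needs a density, and the exponent may be smaller when edge lengths take finitely many values. Random topologies and asymmetric substitution models also remain open.

## Appendix A. Proof of Theorem 3.1

We write $|\cdot|$ and a dot for the Euclidean norm and inner product on $\mathbb R^2$. For a non-dummy vertex $v$, put

$$\beta_v=\big(\langle S_{v1},\sigma_v\rangle,\langle S_{v2},\sigma_v\rangle\big),\qquad q_v=|\beta_v|^2,$$

and, if $v\ne\rho$,

$$\alpha_v=\langle S_v,\sigma_v\rangle=\frac{w_v\cdot\beta_v}{\sqrt{1+|r_v|}} .$$

We show that $q_v$ stays at least of order $\eta$, and then that $o_v$ usually equals $\operatorname{sign}\alpha_v$. Set

$$B=\frac1{1-b^2},\quad \chi=1-\frac1{4B},\quad\kappa=\frac{\eta}{24B},\quad\zeta=c_1\eta,\quad\delta=\frac{\lambda^2}{\kappa^2},\quad\gamma=\frac{a^2\varepsilon^2}8 .$$

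The constants are chosen in the following order. First, $c_1\le1/1008$ and then $c_0\le(1-\sqrt\chi)c_1/4$ are small in terms of $b$. Next, $\varepsilon\le1/2$ is small and then $K\ge7$ is large in terms of $a,b$. Finally, $C\ge2$ is large. Since $\delta\le(24BK)^2\eta/C$, the last choice makes $\delta$ and $\delta/\zeta$ as small as we need. Note that

$$2\,\mathbb P(\theta<a)\le(1-\sqrt\chi)\zeta/2,\qquad 40/m\le\lambda^2. \tag{A.1}$$

### A.1. One Step of the Recursion

Draw a random unit vector in advance for every vertex, to be used in step 2 if needed. Flipping one trait throughout the subtree of $v$ changes no matrix $G$ computed inside that subtree. Hence the vectors $U_{vi}=(S_{vi}^j\sigma_v^j)_j$, $i=1,2$, are functions of the correlations, the signs $\xi$ and the random unit vectors strictly below $v$.

Let $\mathcal I_v$ be the $\sigma$-field generated by those functions of these variables that are invariant under permuting the traits. Then $\beta_v$ and $r_v$ are $\mathcal I_v$-measurable. Given $\mathcal I_v$, the coordinates of $U_{vi}$ are exchangeable.

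Let $p$ have children $v=p1$ and $v'=p2$. Let $\mathcal G_p$ be generated by $\mathcal I_v,\mathcal I_{v'},\theta_v,\theta_{v'}$, which are independent. Define

$$E=G-\theta_v\theta_{v'}\beta_v\beta_{v'}^\top,\qquad e_v=(\langle S_{vi},\sigma_p\rangle)_{i=1,2}-\theta_v\beta_v,$$

$$N_p=\|E\|_{\rm F}+|e_v|+|e_{v'}|,\qquad\Delta_v=\frac{4(\lambda+N_p)^2}{\theta_v^2\theta_{v'}^2q_{v'}}\in(0,\infty].$$

At leaves, set $N_v=0$. Statements about $v$ below hold equally for $v'$.

**Lemma A.1.** *We have $\mathbb E[N_p^2\mid\mathcal G_p]\le40/m$. Moreover:*

1. *$|\beta_{p,1}-\theta_v\alpha_v|\le N_p$ and $|r_p|\le q_p/2+N_p$.*
2. *If $\|G\|_{\rm op}\ge\lambda$, then $\theta_v^2\theta_{v'}^2q_{v'}\,[q_v-(w_v\cdot\beta_v)^2]\le4N_p^2$.*
3. *In all cases, $q_v-(w_v\cdot\beta_v)^2\le\Delta_v$.*

*Proof.* Condition on $\mathcal G_p$, and let $U=U_{vi}$ and $U'=U_{v'l}$. These vectors are independent and exchangeable, have norm at most one, and have coordinate averages $\beta_{v,i}$ and $\beta_{v',l}$. We have

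$$G_{il}=m^{-1}\sum_jU^jU'^j\xi_v^j\xi_{v'}^j .$$

Given $U,U'$, this has mean $\theta_v\theta_{v'}\langle U,U'\rangle$ and variance at most $m^{-2}\sum_j(U^jU'^j)^2$, whose expectation is at most $1/m$. By the variance formula for a random permutation (Hoeffding, 1951), $\langle U,U'\rangle$ has mean $\beta_{v,i}\beta_{v',l}$ and variance at most $1/(m-1)$. Hence $\mathbb E\|E\|_{\rm F}^2\le12/m$. Similarly, $\langle S_{vi},\sigma_p\rangle=\langle U,\xi_v\rangle$ gives $\mathbb E|e_v|^2\le2/m$. The first claim follows because $(\sqrt{12}+2\sqrt2)^2\le40$.

By (3.1), $|\beta_{p,1}-\theta_v\alpha_v|\le|e_v|$ and $|r_p-\theta_v\theta_{v'}\alpha_v\alpha_{v'}|\le\|E\|_{\rm F}$. All the inner products involved lie in $[-1,1]$, so $|r_p-\beta_{p,1}\beta_{p,2}|\le N_p$. This proves part 1.

If $\|G\|_{\rm op}\ge\lambda$, then $\|G\|_{\rm op}w_vw_{v'}^\top$ is a best rank-one approximation of $G$. It is therefore within $2\|E\|_{\rm F}$ of $\theta_v\theta_{v'}\beta_v\beta_{v'}^\top$. Multiplying the difference on the left by a unit vector orthogonal to $w_v$ gives part 2. If $\|G\|_{\rm op}<\lambda$, then $\theta_v\theta_{v'}\sqrt{q_vq_{v'}}\le\lambda+N_p$. Part 3 follows in both cases. ∎

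### A.2. The Signal Persists

**Lemma A.2.** *Every non-dummy vertex $v$ has the following properties.*

*(a) There is an $\mathcal I_v$-measurable $\hat q_v\in[0,q_v]$ with $\mathbb E\hat q_v=\kappa$ and $\mathbb E\hat q_v^2\le B\kappa^2$.*

*(b) For every integer $k\ge0$, $\ \mathbb P(q_v<\gamma^k\kappa/2)\le\pi_k:=\max\{\chi^{(3/2)^k},\zeta\}$.*

*Proof.* We first note a consequence of (b). Since $\chi^{(3/2)^k}$ decays faster than any geometric sequence, (b) gives $\mathbb P(q_v<\tau\kappa)\le\zeta+\min\{1,A'\tau^3\}$ for all $\tau>0$, with $A'=A'(\gamma,\chi)$. Integrating this tail bound gives $A=A(\gamma,\chi)$ such that

$$\mathbb E\min\{1,\tau(\kappa/q_v)^i\}\le\zeta+A\tau\qquad(\tau>0,\ i=1,2). \tag{A.2}$$

We enlarge $A$ so that also $\chi^{(3/2)^k}\le A(\gamma^k/2)^2$ for all $k$.

We now use induction on the height. At a leaf, $q_v=1$ and we take $\hat q_v=\kappa$. Suppose that the lemma holds for the children $v,v'$ of $p$.

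*Proof of (a).* The function $q\mapsto q/(1+q/2+N_v)$ is increasing, so Lemma A.1 gives

$$\alpha_v^2\ge\frac{q_v}{1+q_v/2+N_v}-\Delta_v\ge\hat q_v(1-\hat q_v-N_v)-\Delta_v .$$

Thus $\tilde\alpha:=\min\{\alpha_v^2,\hat q_v\}$ is at least $\hat q_v-\hat q_v^2-\hat q_vN_v-\min\{\hat q_v,\Delta_v\}$. Put $\tilde q_v=\min\{\beta_{p,1}^2,\theta_v^2\hat q_v\}$. Since $|\beta_{p,1}|\ge\theta_v\sqrt{\tilde\alpha}-N_p$,

$$\tilde q_v\ge\theta_v^2\hat q_v-\hat q_v^2-\hat q_vN_v-2N_p\sqrt{\hat q_v}-\min\{\hat q_v,\Delta_v\}.$$

Recall that $\lambda=\kappa\sqrt\delta$. By Cauchy–Schwarz, the first three subtracted terms have expectations at most $B\kappa^2$, $\sqrt B\kappa\lambda\le B\kappa^2$, and $2\lambda\sqrt\kappa\le\kappa(\kappa+\delta)$.

For the last term, condition on $(q_{v'},\theta_v,\theta_{v'})$. The conditional mean of $\hat q_v$ is $\kappa$. If $\theta_v,\theta_{v'}\ge a$, that of $\Delta_v$ is at most $16\lambda^2/(a^4q_{v'})$. By (A.1) and (A.2),

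$$\mathbb E\min\{\hat q_v,\Delta_v\}\le\kappa\zeta+\kappa\,\mathbb E\min\Big\{1,\frac{16\delta\kappa}{a^4q_{v'}}\Big\}\le3\kappa\zeta .$$

Therefore

$$\mathbb E\tilde q_v\ge\kappa(\mathbb E\theta^2-3B\kappa-4\zeta)\ge\frac\kappa2\Big(1+\frac\eta2\Big). \tag{A.3}$$

Define $\hat q_p=\kappa(\tilde q_v+\tilde q_{v'})/\mathbb E(\tilde q_v+\tilde q_{v'})$. It is $\mathcal I_p$-measurable, has mean $\kappa$, and is at most $q_p$. Since $\tilde q_v\le\theta_v^2\hat q_v$,

$$\mathbb E\hat q_p^2\le\frac{2B\,\mathbb E\theta^4+2(\mathbb E\theta^2)^2}{1+\eta}\,\kappa^2\le(b^2B+1)\kappa^2=B\kappa^2 .$$

*Proof of (b).* We use induction on $k$. The case $k=0$ follows from (a) and the Paley–Zygmund inequality. Let $\ell=\gamma^k\kappa/2$. If $\ell<\lambda$, then $\chi^{(3/2)^k}\le A\delta\le\zeta$. In that case $\pi_k=\pi_{k+1}=\zeta$, and the bound for $k$ implies the bound for $k+1$.

Suppose that $\ell\ge\lambda$. Outside an event of probability at most $\pi_k^2+2\mathbb P(\theta<a)$, we have $\theta_v,\theta_{v'}\ge a$ and $\max\{q_v,q_{v'}\}\ge\ell$. Condition on $\mathcal G_p$ in this case, and say $q_v\ge q_{v'}$. Put

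$$g=\theta_v\theta_{v'}\sqrt{q_vq_{v'}}\ge a^2q_{v'},\qquad\phi=\min\{1,\lambda^2/q_{v'}^2\}.$$

If $|w_v\cdot\beta_v|\ge\varepsilon\sqrt{q_v}$ and $N_p\le a\varepsilon\sqrt{q_v/8}$, then Lemma A.1(1) gives $q_p\ge\gamma q_v\ge\gamma\ell$. So $q_p<\gamma\ell$ requires one of three events.

- *$N_p>a\varepsilon\sqrt{q_v/8}$.* Since $\max\{\lambda,q_{v'}\}\le q_v\le2$, Markov's inequality bounds the conditional probability by $640\phi/(Ka\varepsilon)^2$.
- *$\|G\|_{\rm op}\ge\lambda$ and $|w_v\cdot\beta_v|<\varepsilon\sqrt{q_v}$.* Lemma A.1(2) gives $g\le3N_p$, and then $\lambda\le g+N_p\le4N_p$. Thus $N_p\ge a^2\max\{\lambda,q_{v'}\}/4$, which has conditional probability at most $640\phi/(K^2a^4)$.
- *$\|G\|_{\rm op}<\lambda$ and $|w_v\cdot\beta_v|<\varepsilon\sqrt{q_v}$.* When $g\ge2\lambda$, the first condition forces $N_p\ge g/2$. Its conditional probability is therefore at most $\min\{1,4\lambda^2/g^2\}\le4\phi/a^4$. The vector $w_v$ is then uniform, and satisfies the second condition with probability at most $\varepsilon$.

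By (A.2), $\mathbb E\phi\le\zeta+A\delta\le2\zeta$. Add the case $q_{v'}\ge q_v$, and choose $\varepsilon$ small and then $K$ large. Using (A.1) and $\pi_k\le\chi$, we obtain

$$\mathbb P(q_p<\gamma\ell)\le\pi_k^2+(1-\sqrt\chi)\zeta\le\sqrt\chi\,\pi_k^{3/2}+(1-\sqrt\chi)\zeta\le\pi_{k+1}. \qquad∎$$

### A.3. The Orientation

Let $\tau=\delta^{1/8}$. Call a vertex $v$, with sibling $v'$ and parent $p$, *good* if

$$q_v,q_{v'}\ge\tau\kappa,\qquad\theta_v,\theta_{v'}\ge a,\qquad N_p\le\lambda/\tau .$$

By (A.1), (A.2) and Lemma A.1, this fails with probability at most $3\zeta+(2A+1)\tau^2\le3.5c_1$.

At a good vertex, $\Delta_v\le16\tau^5\kappa/a^4$ and $N_p\le\tau^3\kappa$. For small $\delta$, Lemma A.1 gives $\alpha_v^2\ge\tau\kappa/4$. It also shows that the coordinate of $\beta_p$ corresponding to $v$ has the sign of $\alpha_v$ and modulus at least $a\sqrt{\tau\kappa}/4$.

Suppose that $v$ and its child $u=vi$ are both good. Then

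$$|\beta_v-(w_v\cdot\beta_v)w_v|\le\sqrt{\Delta_v}<|\beta_{v,i}|,$$

so $(w_v\cdot\beta_v)w_{v,i}$ has the sign of $\beta_{v,i}$. Hence

$$s_{vu}=\operatorname{sign}(\alpha_v)\operatorname{sign}(\alpha_u). \tag{A.4}$$

The same holds for the first dummy child $u$ of a good leaf, with $\alpha_u:=1$. On each such edge, (A.4) therefore fails with probability at most $7c_1$.

We claim that $\mathbb P(o_v\ne\operatorname{sign}\alpha_v)\le84c_1$. At height at most $2$, this is a union bound over at most three edges. At greater height, the three events $\{o_u\ne\operatorname{sign}\alpha_u\}$ are independent, since each depends only on variables strictly below the parent of $u$. By induction, the error probability is at most $9\cdot7c_1+3(84c_1)^2\le84c_1$.

Now let $v$ be the first child of the root. Then $\langle\hat\sigma,\sigma_\rho\rangle=o_v\beta_{\rho,1}$ and $\mathbb P(o_v\ne\operatorname{sign}\beta_{\rho,1})\le88c_1$. By (A.3) and Hölder's inequality,

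$$\mathbb E|\beta_{\rho,1}|\ge\mathbb E\sqrt{\tilde q_v}\ge\frac{(\mathbb E\tilde q_v)^{3/2}}{(\mathbb E\tilde q_v^2)^{1/2}}\ge\sqrt{\frac\kappa{8B}} .$$

Given $D$, $\boldsymbol\theta$ and the random unit vectors, $S_v$ is fixed and the coordinates of $\sigma_\rho$ are independent. Hence $\mathbb E\beta_{\rho,1}^2\le z_h+1/m$, which is at most $5\eta$ for large $h$ by (2.3). For such $h$,

$$\mathbb E\langle\hat\sigma,\sigma_\rho\rangle\ge\sqrt{\kappa/(8B)}-2\sqrt{440c_1\eta}\ge c_0\sqrt\eta,$$

provided $c_1$ and $c_0$ are small in terms of $b$. The traits are exchangeable and $\|\hat\sigma\|\le1$, which gives the assertions for each $j$. The bound on $x_h$ follows from Cauchy–Schwarz and monotonicity in $h$. ∎

## Appendix B. Proof of Theorem 3.2

In this appendix, $C$ denotes constants that depend only on $b,J,f_0$. Since $1\le m\le c\eta^{-3}$, we may assume that $\eta$ is as small as we like. Define

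$$Y_v=\mathbb E[\sigma_v^1\mid D_v,\sigma_v^{-1}],\qquad\bar Y_v=\mathbb E[Y_v\mid D_v,\boldsymbol\theta],$$

$$Z_v=\mathbb E[\sigma_v^1\mid D_v,\boldsymbol\theta],\qquad z(v)=\mathbb E[Z_v^2\mid\boldsymbol\theta].$$

These involve only edges below $v$. The traits are independent given $\boldsymbol\theta$, so we also have $Z_v=\mathbb E[\sigma_v^1\mid D_v,\boldsymbol\theta,\sigma_v^{-1}]$.

Let $y_h=\mathbb EY_\rho^2\le z_h$. This sequence decreases to a limit $y$, and we suppose for contradiction that $y>0$. Let $k$ be the least integer with $b^{k/2}\le\eta$. Then $k\le C\log(1/\eta)$, and we may assume $(1+\eta)^{3k}\le2$. Take $h$ large enough that

$$y':=y_{h-3k}\le\min\{(1+\eta)y,\,4\eta\}.$$

Throughout, $u$ and $u'$ range over the vertices at depth $3k$. Put

$$L=\sum_u\Theta_u\bar Y_u .$$

We show that $Y_\rho$ must be very close to $L$. But $L$ depends on the edge lengths and $Y_\rho$ does not, and the data are too uninformative about those lengths to allow this.

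By sign symmetry, $Y_u\sigma_u^1$ and $\bar Y_u\sigma_u^1$ are functions of the variables $(\theta_v,\xi_v)$ strictly below $u$. These pairs are thus independent for different $u$, and independent of $\sigma_\rho$ and all $(\theta_v,\xi_v)$ at depth at most $3k$. They have the same mean:

$$\mathbb E[\bar Y_u\sigma_u^1]=\mathbb E[\bar Y_uZ_u]=\mathbb E[Y_uZ_u]=\mathbb E[Y_u\sigma_u^1]=y'. \tag{B.1}$$

Summing over the depth $i$ of the common ancestor also gives

$$\sum_{u\ne u'}\mathbb E[\Theta_u\Theta_{u'}\Theta_{uu'}]=\frac12\sum_{i=0}^{3k-1}(1+\eta)^{6k-i}\le6k. \tag{B.2}$$

### B.1. The Optimal Estimator Is Almost Linear

**Lemma B.1.** *We have $\mathbb E(Y_\rho-L)^2\le Ck\eta y$ and $y/2\le\mathbb E\bar Y_u^2\le2y$.*

*Proof.* Let $M$ be the conditional mean of $\sigma_\rho^1$ given $D$ and all $\theta_v,\sigma_v^{-1}$ at depth at most $3k$. Given the latter variables, the $D_u$ are conditionally independent symmetric observations of the $\sigma_u^1$, each of strength $y'$. By Lemma 2.1,

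$$\mathbb EM^2\le\ell:=(1+\eta)^{3k}y'.$$

Since $Y_\rho$ is a conditional expectation of $M$, we get $\mathbb E(M-Y_\rho)^2\le\ell-y\le Ck\eta y$.

Let $L^0=\sum_u\Theta_uY_u$. By (B.1) and (B.2), $\mathbb E[ML^0]=\mathbb E[\sigma_\rho^1L^0]=\ell$ and $\mathbb E(L^0)^2\le\ell+6ky'^2$. Hence $\mathbb E(M-L^0)^2\le6ky'^2\le Ck\eta y$.

Put $d=\mathbb E(Y_u-\bar Y_u)^2=y'-\mathbb E\bar Y_u^2$. By (B.1), the terms of $L^0-L$ are orthogonal, so $\mathbb E(L^0-L)^2\le2d$. Both claims follow once we show $d\le C\eta y$.

Let $p$ be the parent of $u$. Reveal $\sigma_p^{-1}$ and the correlations of the two edges below $p$. The posterior mean of $\sigma_p^1$ based on $D_u$ is then $\theta_u\mathbb E[Y_u\mid D_u,\theta_u,\sigma_p^{-1}]$. By Lemma 2.1 and Jensen's inequality,

$$y\le\mathbb EY_p^2\le2\,\mathbb E\Big[\theta_u^2\big(\mathbb E[Y_u\mid D_u,\boldsymbol\theta,\sigma_p^{-1}]\big)^2\Big].$$

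Given $(D_u,\boldsymbol\theta)$, the pairs $(\sigma_u^j,\sigma_p^j)$, $j\ge2$, are independent, and $Y_u$ is a function of their first coordinates. If $\sigma_u^j$ has conditional mean $t$, the squared correlation of its pair is

$$\frac{\theta_u^2(1-t^2)}{1-\theta_u^2t^2}\le\theta_u^2 .$$

Expand $Y_u$ in products of the standardized signs $\sigma_u^j$. Conditioning on $\sigma_p^{-1}$ sends each product to the corresponding product of standardized signs $\sigma_p^j$, multiplied by the product of the correlations. It therefore multiplies the variance by at most $\theta_u^2$; this is the tensorization argument of Witsenhausen (1975). Thus

$$y\le2\mathbb E\theta^2\,(y'-d)+2\mathbb E\theta^4\,d\le(1+\eta)^2y-(1-b^2)d,$$

and $d\le3\eta y/(1-b^2)$. ∎

### B.2. Information about the Edge Lengths

**Lemma B.2.** *For $h$ large and every $v$ at depth at most $3k$, both $z(v)$ and $\sum_{u\text{ below }v}\Theta_{vu}^2z(u)$ have $L^4$ norm at most $C\eta$.*

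*Proof.* Suppose that $0\le X''\le\theta^2X+\theta'^2X'$, where the four variables on the right are independent, $\theta,\theta'\sim\nu$, and $X,X'\ge0$ have the same law. For $r=2,3,4$ we have $2\mathbb E\theta^{2r}\le b^2(1+\eta)\le b$, so

$$\mathbb EX''^r\le b\,\mathbb EX^r+\sum_{i=1}^{r-1}\binom ri\mathbb EX^i\,\mathbb EX^{r-i}. \tag{B.3}$$

By Lemma 2.1, this applies to $z(v)\le1$ at successive heights. Its mean is eventually at most $4\eta$. Induction on $r$ shows that its $r$-th moment is eventually at most $C\eta^r$. The sums obey the same recursion, start from $z(u)$, and have mean at most $8\eta$. A second use of (B.3) gives the same moment bounds for them. ∎

For a non-root vertex $e$ and a trait $j\ge2$, let $\psi_e^j$ be the derivative in $\theta_e$ of the log-likelihood of $(\sigma_\rho^j,D^j)$ given $\boldsymbol\theta$. Fix $u$, with ancestral line $\rho=v_0,\dots,v_{3k}=u$, and let $v_i'$ be the sibling of $v_i$. Put

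$$H_i=\Theta_{v_0v_i}^2+\Theta_{v_iu}^2+\sum_{l=0}^{3k-1}\Theta_{v_iv_l}^2\,z(v'_{l+1}),\qquad P_{il}=\prod_{i<r<l}\theta_{v_r}.$$

**Lemma B.3.** *Let $k<i\le l\le2k$ and $\theta_{v_i},\theta_{v_l}\in J$. Then $\mathbb E[\psi_{v_i}^j\mid\boldsymbol\theta,D_u^j]=0$ and*

$$\big|\mathbb E[\psi_{v_i}^j\psi_{v_l}^j\mid\boldsymbol\theta,D_u^j]\big|\le C\,P_{il}\,H_{i-1}\sqrt{H_iH_l}.$$

*Proof.* Fix $\boldsymbol\theta$ and consider trait $j$ alone. Write $\theta_i,\psi_i$ for $\theta_{v_i},\psi_{v_i}^j$, and $\partial_i$ for the derivative in $\theta_i$. Let $X_i$ be the posterior mean at $v_i$ given $D_{v_i}$. Let $V_i$ be the posterior mean at $v_{i-1}$ given the root state and the leaves not below $v_i$.

The likelihood is the product of the marginal likelihoods of these two sets of observations and the factor $1+\theta_iX_iV_i$. This gives the standard formula (see Clancy et al., 2025)

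$$\psi_i=\frac{X_iV_i}{1+\theta_iX_iV_i}.$$

The law of $D_u$ does not involve $\theta_i$ or $\theta_l$. So $\psi_i$ and $\psi_l$ are also scores of the conditional law given $D_u$. They have conditional mean zero, and $\mathbb E[\psi_i\psi_l\mid D_u]=-\mathbb E[\partial_l\psi_i\mid D_u]$.

Given $D_{v_i}$, the law of $V_i$ has density $1+\theta_iX_iV_i$ with respect to its symmetric marginal law. Hence $\mathbb E[\psi_i^2\mid D_{v_i}]\le CX_i^2\,\mathbb EV_i^2$. For $l>i$, let $\mathbb E_0$ average over the marginal law of $V_i$. Then

$$\mathbb E[\partial_l\psi_i\mid D_{v_i}]=\partial_lX_i\;\mathbb E_0\frac{V_i}{1+\theta_iX_iV_i}=-\theta_iX_i\,\partial_lX_i\;\mathbb E_0\frac{V_i^2}{1-\theta_i^2X_i^2V_i^2}.$$

In the coordinate $t=\operatorname{artanh}X$, a child contributes $\operatorname{artanh}(\theta\tanh t)$ additively to its parent. This contribution has derivative in $[0,\theta]$ with respect to $t$, and derivative $X/(1-\theta^2X^2)$ with respect to $\theta$. By the chain rule, $|\partial_lX_i|\le CP_{il}|X_l|$. For all $l\ge i$ we obtain

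$$|\mathbb E[\psi_i\psi_l\mid D_u]|\le CP_{il}\;\mathbb EV_i^2\;\mathbb E\big[|X_iX_l|\,\big|\,D_u\big].$$

Lemma 2.1 gives $\mathbb EV_i^2\le H_{i-1}$. Next, $X_i^2$ is unchanged by a global flip of the trait. Conditioning it on $D_u$ therefore has the same effect as conditioning on the unordered pair $\{D_u,-D_u\}$. This pair is independent of the states not strictly below $u$, and given the pair, $D_u$ is a symmetric observation of the state at $u$. Lemma 2.1 thus gives $\mathbb E[X_i^2\mid D_u]\le H_i$, and likewise for $l$. Cauchy–Schwarz completes the proof. ∎

### B.3. Integration by Parts

We use the device behind the van Trees inequality (Gill & Levit, 1995), with test functions that depend on the data. Fix a smooth probability density $g$ supported in $J$. Let $\varphi\le1/f_0$ be the density of Lebesgue measure on $J$ with respect to $\nu$. From now on, $e$ ranges over the vertices at depths $k+1,\dots,2k$. Define $L_e=\partial L/\partial\theta_e$ and

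$$R_e=\varphi(\theta_e)\Big[g'(\theta_e)+\frac{g(\theta_e)\,\xi_e^1}{1+\theta_e\xi_e^1}\Big],\qquad R_e'=\varphi(\theta_e)g(\theta_e)\sum_{j\ge2}\psi_e^j,$$

$$W=\sum_eL_eR_e,\qquad W'=\sum_eL_eR'_e .$$

Let $O=(\sigma_\rho,(\xi_v^1)_v,D^{-1})$. It takes finitely many values and determines $D$ and $Y_\rho$. The derivative in $\theta_e$ of its log-likelihood is $\xi_e^1/(1+\theta_e\xi_e^1)+\sum_{j\ge2}\psi_e^j$. For a bounded function $F(\boldsymbol\theta,O)$ that is affine in $\theta_e$, integration by parts gives

$$\mathbb E[F\,(R_e+R_e')]=-\mathbb E\Big[\varphi(\theta_e)g(\theta_e)\frac{\partial F}{\partial\theta_e}\Big].$$

Take $F=(Y_\rho-L)L_e$, whose derivative is $-L_e^2$. The variable $L_e$ is a function of $D_e$ and the other edge lengths, so it is independent of $\theta_e$. Since $\int\varphi g\,d\nu=1$, the right side equals $\mathbb EL_e^2$.

By (B.1), the cross terms in $\mathbb EL_e^2$ are nonnegative. The diagonal terms, summed over all $e$ at one depth, equal $(1+\eta)^{3k}\mathbb E\bar Y_u^2/\mathbb E\theta^2\ge y/2$. Therefore

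$$\mathbb E[(Y_\rho-L)(W+W')]\ge ky/2. \tag{B.4}$$

**Lemma B.4.** *We have $\mathbb EW^2\le Ck^2y$ and $\mathbb EW'^2\le Ckm\eta^2y$.*

*Proof.* The part of $W$ coming from one depth is $\sum_u\Theta_u\bar Y_uR_{e(u)}/\theta_{e(u)}$, where $e(u)$ is the ancestor of $u$ at that depth. Each factor $R_e/\theta_e$ is bounded by $C$, depends only on $(\theta_e,\xi_e^1)$, and vanishes unless $\theta_e\in J$. Since $\sigma_u^1\sigma_{u'}^1$ is the product of the signs $\xi^1$ along the path from $u$ to $u'$,

$$\Big|\mathbb E\Big[\sigma_u^1\sigma_{u'}^1\frac{R_{e(u)}R_{e(u')}}{\theta_{e(u)}\theta_{e(u')}}\,\Big|\,\boldsymbol\theta\Big]\Big|\le C\Theta_{uu'} .$$

By (B.1) and (B.2), this part has second moment at most $C(y+ky^2)\le Cy$. The triangle inequality over the $k$ depths gives the first bound.

For the second, write $W'=\sum_u\Theta_u\bar Y_uT_u$, where $T_u$ is the sum of $R_e'/\theta_e$ over the ancestors $e$ of $u$. Let $\mathcal H$ be generated by $\boldsymbol\theta$ and the states of traits $2,\dots,m$ at all vertices. Each $T_u$ is $\mathcal H$-measurable. Put

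$$A_u=\mathbb E[\bar Y_u\sigma_u^1\mid\mathcal H],\qquad Q_u=\mathbb E[\bar Y_u^2\mid\mathcal H].$$

For $u\ne u'$ we have $\mathbb E[\bar Y_u\bar Y_{u'}\mid\mathcal H]=\Theta_{uu'}A_uA_{u'}$. Also $A_u=\mathbb E[\bar Y_uZ_u\mid\mathcal H]$, so $A_u^2\le z(u)Q_u$. Hence

$$2|T_uT_{u'}A_uA_{u'}|\le T_u^2Q_u\,z(u')+T_{u'}^2Q_{u'}\,z(u).$$

If $u\wedge u'$ is the most recent common ancestor, then $\Theta_u\Theta_{u'}\Theta_{uu'}=\Theta_u^2\Theta_{u\wedge u',u'}^2$. It follows that

$$\mathbb E[W'^2\mid\mathcal H]\le\sum_u\Theta_u^2Q_uT_u^2(1+\Lambda_u),\qquad\Lambda_u=\sum_{u'\ne u}\Theta_{u\wedge u',u'}^2\,z(u').$$

The variable $Q_u$ is a function of $D_u^{-1}$ and the edge lengths below $u$. Given $(\boldsymbol\theta,D_u^{-1})$, the traits remain independent, so Lemma B.3 gives

$$\mathbb E[T_u^2\mid\boldsymbol\theta,D_u^{-1}]\le Cm\Psi_u,\qquad\Psi_u=\sum_{k<i\le l\le2k}P_{il}H_{i-1}\sqrt{H_iH_l}.$$

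None of $\Theta_u,\Psi_u,\Lambda_u$ involves an edge below $u$, while $\mathbb E[Q_u\mid\boldsymbol\theta]$ involves only such edges and has mean at most $2y$. Consequently

$$\mathbb EW'^2\le Cmy\sum_u\mathbb E[\Theta_u^2\Psi_u(1+\Lambda_u)]=Cmy\,(1+\eta)^{3k}\,\tilde{\mathbb E}[\Psi_u(1+\Lambda_u)].$$

Here, under $\tilde{\mathbb E}$, the correlations on the ancestral line of $u$ are i.i.d. with law $\theta^2\nu(d\theta)/\mathbb E\theta^2$, and all the others are unchanged.

Let $\|\cdot\|_4$ be the $L^4$ norm under $\tilde{\mathbb E}$. Since $\tilde{\mathbb E}\theta_{v_i}^2\le b^2$, a product of $r$ correlations on the line, or of their squares, has norm at most $b^{r/2}$. Thus $\|P_{il}\|_4\le Cb^{(l-i)/2}$. By Lemma B.2 and the choice of $k$,

$$\|H_i\|_4\le2b^{k/2}+C\eta\le C\eta\qquad(k\le i\le2k).$$

Splitting $\Lambda_u$ over the $3k$ subtrees that branch off the line, Lemma B.2 also gives $\|\Lambda_u\|_4\le Ck\eta\le C$. Hölder's inequality now yields $\tilde{\mathbb E}[\Psi_u(1+\Lambda_u)]\le Ck\eta^2$. ∎

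Apply Cauchy–Schwarz to (B.4), using Lemmas B.1 and B.4:

$$k^2y^2/4\le Ck\eta y\,(k^2y+km\eta^2y).$$

Since $y>0$, this gives

$$1\le C(k\eta+m\eta^3).$$

But $k\eta\le C\eta\log(1/\eta)$ and $\eta^3\le m\eta^3\le c$, so the inequality fails when $c$ is small. Hence $y=0$.

Finally, $x_h\le y_h$. The root states are independent, so the chain rule bounds the mutual information by $I(\sigma_\rho;D)\le m\,I(\sigma_\rho^1;D,\sigma_\rho^{-1})\le m\,y_h$. Both quantities tend to zero. ∎
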